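\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lin}{\mathcal{L}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cond}[thm]{Condition}

\title{A short proof of well-posedness and stability for scattering-passive semilinear input-output systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\small \noindent
We give a short proof of Schmid's well-posedness and uniform global stability theorems for non-autonomous semilinear systems with bounded or unbounded control and observation operators. As in those theorems, the state space is reflexive, the linear part satisfies Kato-type stability and regularity conditions, the nonlinearity is Lipschitz on bounded sets, and classical outputs are measurable. The system is scattering-passive for a $C^1$ storage function comparable to the norm. The main step is to evaluate the storage function on a suitable multiple of the difference of two solutions. This estimates states and outputs at once, and shows that on finite time intervals both are Lipschitz on bounded sets of data. Apart from basic functional analysis, we quote only Kato's theorem on linear evolution equations.
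\end{abstract}

\section{Introduction}

This note concerns two kinds of non-autonomous semilinear control systems, namely
\begin{equation} \label{eq:bd}
\begin{gathered}
\dot{x}(t) = \A(t)x(t) + f(t,x(t)) + \B(t)u(t), \\
y(t) = \C(t)x(t)
\end{gathered}
\end{equation}
with bounded linear operators $\B(t)$, $\C(t)$, and
\begin{equation} \label{eq:unbd}
\begin{gathered}
\dot{x}(t) = \A(t)x(t) + f(t,x(t)), \\
u(t) = \B(t)x(t), \qquad y(t) = \C(t)x(t)
\end{gathered}
\end{equation}
with possibly unbounded ones. The operators $\A(t)$ are linear, and the state $x$, input $u$ and output $y$ take values in Banach spaces $X$, $U$ and $Y$. Well-posedness asks that every initial state and every locally square integrable input determine a state trajectory and an output, in a continuous way. Uniform global stability asks for a time-independent bound on the state in terms of the data.
\smallskip

Schmid \cite[Theorems~3.7 and~4.7]{Sc19} proved both properties for scattering-passive systems on reflexive spaces, under the regularity assumptions recalled in Conditions~\ref{cond:reg} and~\ref{cond:pass} below. His results follow earlier work on
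\begin{itemize}
\item non-autonomous linear passive systems, such as \cite{ScWe10} and \cite{JaLa19}, and
\item autonomous port-Hamiltonian systems with nonlinear controllers \cite{ScZw18}.
\end{itemize}
The proof in \cite{Sc19} takes classical solutions from Kato's theorem \cite{Ka70} and two theorems of Pr\"uss \cite{Pr78,Pr80}. It then derives an integral equation containing an input map $\Phi_t$, shows that $\Phi_t$ is bounded on $L^2$, and compares states by Gr\"onwall's lemma. A further argument compares outputs. Among later works, \cite{ElJaPr26} relies on \cite{ScZw18} for the passage to generalized solutions, \cite{Mi24} builds on admissibility theory, and \cite{SiWeTu26} studies systems for which the passivity inequality holds for differences of trajectories. In the present setting, passivity is known only for single trajectories.
\smallskip

We replace everything after the construction of classical solutions by one estimate (Lemma~\ref{lm:key}) and a passage to the limit. The difference $z$ of two solutions solves the linear system up to an error of size $\norm{z}$, and so does each multiple $\lambda z$. Choose $\lambda$ so that $\lambda z$ stays in a fixed small ball. Then the error changes the storage function at a rate that is bounded independently of $\lambda$. On short time intervals, passivity therefore bounds $\lambda z$ and its output, and division by $\lambda$ gives a Lipschitz estimate for both. We also construct the classical solutions directly from Kato's theorem, so that Pr\"uss's theorems are not needed.

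The result, Theorem~\ref{thm:main}, contains both theorems of \cite{Sc19}. It does not use their assumption that the derivative of the storage function is bounded on bounded sets. It also gives Lipschitz dependence of the output on bounded sets of data, where the output estimate of \cite{Sc19} gives at best the H\"older exponent $1/2$.
\smallskip

Several ingredients are borrowed. The changes of variables and the a priori bound in Lemma~\ref{lm:classical} are those of \cite{Sc19}, and the lifting of the boundary input goes back to \cite{Fa68}. The storage function is already evaluated on the unscaled difference in \cite{Sc19}, to compare outputs once the states have been compared. Rescaling is a familiar tool for linear and homogeneous systems. It underlies the bound on $\Phi_t$ in \cite{ScZw18,Sc19} and the homogeneous Lyapunov functions of \cite{Ro92}. Our contribution is its use in Lemma~\ref{lm:key}. All comparisons refer to the arXiv version of \cite{Sc19}. According to its abstract, the journal version treats \eqref{eq:bd} and \eqref{eq:unbd} together, so we claim no novelty for doing so.
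\smallskip

Section~\ref{sect:prelim} contains the definitions and an existence lemma for equations without inputs. Section~\ref{sect:main} proves the theorem, and Section~\ref{sect:appl} comments on applications.
\smallskip

We write $\R^+_0 := [0,\infty)$. The class $\mathcal{K}$ consists of the continuous, strictly increasing functions $\R^+_0 \to \R^+_0$ that vanish at $0$, and $\mathcal{K}_\infty$ of the unbounded ones among them. The norm of $L^p$ over an interval $I$ is $\norm{\cdot}_{I,p}$, and $L(X,Y)$ is the space of bounded linear operators. Functions in $C_c^2(\R^+_0,U)$ have compact support but need not vanish at $0$.

\section{Some preliminaries} \label{sect:prelim}

\subsection{Solution concepts and well-posedness}

We use the definitions of \cite{Sc19}. Let $J \subset \R^+_0$ be a non-degenerate interval containing its left endpoint. A \emph{classical solution} on $J$ with input $u$ is a function $x \in C^1(J,X)$ such that, for all $t \in J$, the state $x(t)$ lies in the domains of the operators acting on it and the equations of the system hold. Its output is $y := \C(\cdot)x(\cdot)$. It is \emph{global} if $J = \R^+_0$.

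The spaces $C(\R^+_0,X)$ and $L^2_{\mathrm{loc}}$ carry the topologies of uniform convergence and $L^2$-convergence on compact intervals. Let $(x_0,u) \in X \times L^2_{\mathrm{loc}}(\R^+_0,U)$. We call $x \in C(\R^+_0,X)$ and $y \in L^2_{\mathrm{loc}}(\R^+_0,Y)$ a \emph{generalized solution} and a \emph{generalized output} for $(x_0,u)$ if there are data $(x_{0n},u_n) \in X \times C_c^2(\R^+_0,U)$ converging to $(x_0,u)$, each having a unique global classical solution $x_n$, such that $x_n \to x$ and $\C(\cdot)x_n(\cdot) \to y$. The system is \emph{well-posed} if $x$ and $y$ exist and are unique for all $(x_0,u)$, and depend continuously on $(x_0,u)$.

\subsection{Stability}

The system is \emph{uniformly globally stable} if all data $(x_0,u)$ have a unique generalized solution $x$ and, for some $\sigma,\gamma \in \mathcal{K}$ independent of the data,
\begin{equation} \label{eq:ugs}
\norm{x(t)} \le \sigma(\norm{x_0}) + \gamma(\norm{u}_{[0,t],2}) \qquad (t \in \R^+_0).
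\end{equation}

\subsection{Semilinear systems without control or observation}

A family of $C_0$-semigroup generators $G(t)$, $t \in \R^+_0$, is \emph{locally Kato-stable} if for each $T>0$ there are constants $N_T$, $\omega_T$ such that
\[
\norm{\e^{s_n G(t_n)} \dotsb \e^{s_1 G(t_1)}} \le N_T\, \e^{\omega_T (s_1 + \dots + s_n)}
\qquad (0 \le t_1 \le \dots \le t_n \le T,\ s_j \ge 0).
\]

\begin{cond} \label{cond:G}
The family $G$ is locally Kato-stable on $X$, all $G(t)$ have the same domain $D$, and $t \mapsto G(t)\xi$ is continuously differentiable for each $\xi \in D$.
\end{cond}

We give $D$ the graph norm of $G(0)$. Then $G(t) \in L(D,X)$ by the closed graph theorem. The following linear result is \cite[Theorem~6.1]{Ka70} for constant domains; see also \cite[Theorems~5.4.3 and~5.4.8]{Pa83}.

\begin{thm}[Kato] \label{thm:kato}
Under Condition~\ref{cond:G} there are operators $W(t,s) \in L(X)$, $0 \le s \le t$, with $W(s,s)=I$, which leave $D$ invariant, are strongly continuous in $(t,s)$ both on $X$ and on $D$, and satisfy
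\[
\partial_t W(t,s)\xi = G(t)W(t,s)\xi, \qquad \partial_s W(t,s)\xi = -W(t,s)G(s)\xi \qquad (\xi \in D).
\]
\end{thm}

Two standard facts will be used as well.
\begin{itemize}
\item[(F1)] A strongly $C^1$ family of bounded operators is locally Lipschitz in norm, by the uniform boundedness principle. If the operators are invertible, their inverses again form a strongly $C^1$ family.
\item[(F2)] A Lipschitz function from an interval to a reflexive space is differentiable almost everywhere and is an indefinite integral of its derivative \cite[Section~1.2]{ABHN}.
\end{itemize}

The next lemma is essentially known from \cite{Pr80}. We prove it by combining Picard iteration with the usual integration by parts for inhomogeneous linear equations (compare \cite[Theorems~5.5.3 and~6.1.6]{Pa83}).

\begin{lm} \label{lm:exist}
Let $X$ be reflexive, let $G$ satisfy Condition~\ref{cond:G}, and let $F\colon [s,T] \times X \to X$ be Lipschitz on bounded sets, where $0 \le s<T$. Let $\xi_s \in D$ and $b > \norm{\xi_s}$. Then
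\[
\dot{\xi}(t) = G(t)\xi(t) + F(t,\xi(t)), \qquad \xi(s) = \xi_s
\]
has a $D$-valued solution $\xi \in C^1([s,t_1],X)$ for some $t_1 \in (s,T]$ with $t_1 = T$ or $\norm{\xi(t_1)} = b$.
\end{lm}

\begin{proof}
After moving a term $\omega\xi$ with $\omega > \omega_T$ from $G$ to $F$, we may assume that $G(t)\colon D \to X$ is an isomorphism for $t \le T$. In particular, $D$ is reflexive. Next, replace $F(t,\xi)$ by $F(t,P\xi)$, where $P$ is the radial retraction onto the closed ball of radius $b$. Since $P$ is Lipschitz, $F$ is now bounded and globally Lipschitz. It suffices to solve this equation on $[s,T]$ and to stop when $\norm{\xi}$ first reaches $b$. For $\eta \in C([s,T],X)$ put
\[
(S\eta)(t) := W(t,s)\xi_s + \int_s^t W(t,\tau)F(\tau,\eta(\tau)) \d\tau .
\]

In the first step, we show that for Lipschitz $\eta$ the function $S\eta$ is $D$-valued, belongs to $C^1([s,T],X)$, and satisfies
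\begin{equation} \label{eq:S}
(S\eta)' = G\,S\eta + F(\cdot,\eta), \qquad \norm{(S\eta)'(t)} \le c + c\int_s^t \norm{\eta'(\tau)} \d\tau,
\end{equation}
with $c$ independent of $\eta$. By (F1), $(t,\xi) \mapsto G(t)^{-1}F(t,\xi)$ is a bounded Lipschitz map into $D$. Hence $p(t) := G(t)^{-1}F(t,\eta(t))$ is Lipschitz into $D$, and by (F2)
\begin{equation} \label{eq:p}
\norm{p}_D \le c_0, \qquad \norm{p'}_D \le c_0(1+\norm{\eta'}) \quad \text{a.e.},
\end{equation}
with $c_0$ independent of $\eta$. The function $\tau \mapsto W(t,\tau)p(\tau)$ is Lipschitz into $X$ with derivative $W(t,\tau)\big(p'(\tau) - F(\tau,\eta(\tau))\big)$. Integrating over $[s,t]$ gives
\[
\zeta(t) := (S\eta)(t) + p(t) = W(t,s)\big(\xi_s + p(s)\big) + \int_s^t W(t,\tau)p'(\tau) \d\tau .
\]
The right-hand side is continuous with values in $D$. Insert in it the identity $W(t,\tau) = I + \int_\tau^t G(\theta)W(\theta,\tau) \d\theta$, which holds strongly on $D$. Fubini's theorem yields
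\[
\zeta(t) = \xi_s + p(t) + \int_s^t G(\theta)\zeta(\theta) \d\theta .
\]
So $S\eta$ has the continuous derivative $G\zeta = G\,S\eta + F(\cdot,\eta)$. The bound in \eqref{eq:S} follows from \eqref{eq:p} and the first formula for $\zeta$, since $W$ is bounded in $L(D)$ and $G$ is bounded in $L(D,X)$ for times up to $T$.
\smallskip

In the second step, we iterate. As $F$ is globally Lipschitz, the Picard iterates $\eta_0 :\equiv \xi_s$, $\eta_{n+1} := S\eta_n$ converge uniformly to a fixed point $\xi$ of $S$. Induction with \eqref{eq:S} gives $\norm{\eta_n'(t)} \le c\,\e^{c(t-s)}$. Thus $\xi$ is Lipschitz, and the first step with $\eta = \xi$ finishes the proof.
\end{proof}

\section{Semilinear systems with bounded or unbounded control and observation operators} \label{sect:main}

\subsection{Classical solutions and outputs}

Our first assumption is Condition~3.1 of \cite{Sc19} for system \eqref{eq:bd}, and Condition~4.1 of \cite{Sc19} for system \eqref{eq:unbd}.

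\begin{cond} \label{cond:reg}
$X$ is reflexive, $f$ is Lipschitz on bounded subsets of $\R^+_0 \times X$, and the following holds.
\begin{itemize}
\item[(i)] For \eqref{eq:bd}: $\B(t) \in L(U,X)$ is locally Lipschitz in $t$, and $\C(t) \in L(X,Y)$. We put $A(t) := \A(t)$.

For \eqref{eq:unbd}: $D(\A(t)) = D(\B(t)) \subset D(\C(t))$, and $\B(t)$ has a right inverse $\mathcal{R}(t) \in L(U,X)$ with $\A(t)\mathcal{R}(t) \in L(U,X)$ such that $\mathcal{R}$, $\dot{\mathcal{R}}$ and $\A\mathcal{R}$ are locally Lipschitz in $t$. We put $A(t) := \A(t)|_{\ker \B(t)}$.
\item[(ii)] $A(t) = A_0(t)M(t)$, where the $A_0(t)$ have a common domain $D$ on which they are strongly $C^1$ in $t$, the $M(t) \in L(X)$ are bijective and strongly $C^2$ in $t$, and the family $MA_0$ is locally Kato-stable.
\end{itemize}
\end{cond}

Put $(R,Q) := (0,\B)$ for \eqref{eq:bd} and $(R,Q) := (\mathcal{R},\A\mathcal{R})$ for \eqref{eq:unbd}. Define a linear space $Z_t$ and a linear map $\Lin(t)\colon Z_t \to X$ by
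\begin{gather*}
Z_t := \{(x,v) \in X \times U : x - R(t)v \in D(A(t))\}, \\
\Lin(t)(x,v) := A(t)\big(x - R(t)v\big) + Q(t)v .
\end{gather*}
For \eqref{eq:unbd}, the relation $(x,v) \in Z_t$ means that $x \in D(\A(t))$ and $\B(t)x = v$, and then $\Lin(t)(x,v) = \A(t)x$. So both systems read
\begin{equation} \label{eq:common}
(x(t),u(t)) \in Z_t, \qquad \dot{x}(t) = \Lin(t)(x(t),u(t)) + f(t,x(t)), \qquad y(t) = \C(t)x(t).
\end{equation}
From now on, classical solutions are understood to have inputs in $C_c^2(\R^+_0,U)$. The data of a classical solution starting at time $s$ then belong to
\[
\D_s := \{(x_s,u) \in X \times C_c^2(\R^+_0,U) : (x_s,u(s)) \in Z_s\}.
\]

\begin{cond} \label{cond:pass}
There are $V \in C^1(\R^+_0 \times X,\R^+_0)$, $\ul{\psi},\ol{\psi} \in \mathcal{K}_\infty$ and $\alpha,\beta > 0$ such that
\begin{equation} \label{eq:V}
\ul{\psi}(\norm{x}) \le V(t,x) \le \ol{\psi}(\norm{x}) \qquad ((t,x) \in \R^+_0 \times X),
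\end{equation}
and every classical solution has a measurable output and satisfies
\begin{equation} \label{eq:pass}
\frac{\mathrm{d}}{\mathrm{d}t} V(t,x(t)) \le \alpha\norm{u(t)}^2 - \beta\norm{y(t)}^2 .
\end{equation}
\end{cond}

These are Conditions~3.3 and~3.6(ii), respectively 4.3 and~4.6(ii), of \cite{Sc19}. They are imposed there on maximal classical solutions, which is the same thing because every classical solution extends to a maximal one.

\begin{lm} \label{lm:classical}
Assume Conditions~\ref{cond:reg} and~\ref{cond:pass}.
\begin{itemize}
\item[(i)] With $\sigma(a) := \ul{\psi}^{-1}(2\ol{\psi}(a))$ and $\gamma(a) := \ul{\psi}^{-1}(2\alpha a^2)$, every classical solution on $[s,t]$ satisfies $\norm{x(t)} \le \sigma(\norm{x(s)}) + \gamma(\norm{u}_{[s,t],2})$, and its output is square integrable.
\item[(ii)] For $(x_s,u) \in \D_s$ and $T > s$ there is a classical solution on $[s,T]$ with these data.
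\item[(iii)] For all $t \ge 0$ and $(x,v) \in Z_t$,
\begin{equation} \label{eq:pointwise}
\partial_t V(t,x) + \partial_x V(t,x)\big(\Lin(t)(x,v) + f(t,x)\big) \le \alpha\norm{v}^2 - \beta\norm{\C(t)x}^2 .
\end{equation}
\end{itemize}
\end{lm}

\begin{proof}
(i) Integrating \eqref{eq:pass} and using \eqref{eq:V}, we get
\[
\ul{\psi}(\norm{x(t)}) + \beta\norm{y}_{[s,t],2}^2 \le \ol{\psi}(\norm{x(s)}) + \alpha\norm{u}_{[s,t],2}^2 .
\]
The right-hand side is at most twice its larger summand, which gives the claim.
\smallskip

(ii) The substitution $\xi = M(x - Ru)$ turns \eqref{eq:common} into $\dot{\xi} = G(t)\xi + F(t,\xi)$ with $\xi(t) \in D$, where $G := MA_0$ and
\[
F(t,\xi) := \dot{M}M^{-1}\xi + M\big( f(t,M^{-1}\xi + Ru) + Qu - \dot{R}u - R\dot{u} \big).
\]
Here $G$ satisfies Condition~\ref{cond:G}. By (F1), $x$ is $C^1$ if and only if $\xi$ is, and $F$ is Lipschitz on bounded sets. By (i), all solutions with the given data on intervals $[s,t_1] \subset [s,T]$ obey a common bound $\norm{\xi} < b$. Lemma~\ref{lm:exist} with this $b$ therefore gives $t_1 = T$.
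\smallskip

(iii) Choose $u \in C_c^2(\R^+_0,U)$ with $u(t) = v$. By (ii) there is a classical solution with input $u$ that starts from $x$ at time $t$. Evaluate \eqref{eq:pass} at its initial time.
\end{proof}

\subsection{Well-posedness: generalized solutions and outputs}

We come to the main estimate. It uses no evolution system, only \eqref{eq:V}, \eqref{eq:pointwise} and the linearity of $Z_t$, $\Lin(t)$ and $\C(t)$.

\begin{lm} \label{lm:key}
Assume Conditions~\ref{cond:reg} and~\ref{cond:pass}. For all $T,\rho > 0$ there is a constant $C$ such that any two classical solutions on $[0,T]$ with $\norm{x_1}_{[0,T],\infty}, \norm{x_2}_{[0,T],\infty} \le \rho$ satisfy
\begin{equation} \label{eq:lip}
\norm{x_1-x_2}_{[0,T],\infty} + \norm{y_1-y_2}_{[0,T],2} \le C\big( \norm{x_1(0)-x_2(0)} + \norm{u_1-u_2}_{[0,T],2} \big).
\end{equation}
\end{lm}

\begin{proof}
We first fix constants that depend only on the system, $T$ and $\rho$. Since $\partial_x V$ and $f$ are continuous and $[0,T] \times \{0\}$ is compact, there are $r,K > 0$ with
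\[
\norm{\partial_x V(t,x)} \le K, \qquad \norm{f(t,x)} \le K \qquad (t \le T,\ \norm{x} \le r).
\]
Let $\ell$ be a Lipschitz constant of $f$ on $[0,T] \times \{\norm{x} \le \rho\}$, and put $\kappa := K(\ell r + K)$. Choose $\delta,h > 0$ so small that
\begin{equation} \label{eq:choice}
\ol{\psi}(\delta) + \alpha\delta^2 + \kappa h < \ul{\psi}(r).
\end{equation}

Write $z := x_1-x_2$, $v := u_1-u_2$ and $w := y_1-y_2 = \C z$. For each $\lambda > 0$ we have $(\lambda z(t),\lambda v(t)) \in Z_t$ and
\[
\lambda\dot{z} = \Lin(t)(\lambda z,\lambda v) + f(t,\lambda z) + g,
\qquad g := \lambda\big(f(t,x_1)-f(t,x_2)\big) - f(t,\lambda z).
\]
Whenever $\lambda\norm{z(t)} \le r$, we have $\norm{g(t)} \le \ell r + K$. At such times, \eqref{eq:pointwise} gives
\begin{equation} \label{eq:scaled}
\frac{\mathrm{d}}{\mathrm{d}t} V(t,\lambda z(t)) \le \alpha\lambda^2\norm{v(t)}^2 - \beta\lambda^2\norm{w(t)}^2 + \kappa .
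\end{equation}

Now let $I = [s,s'] \subset [0,T]$ have length at most $h$. Put $m := \norm{z}_{I,\infty}$ and take any $d > \norm{z(s)} + \norm{v}_{I,2}$. Let $\lambda$ be the largest number such that
\[
\lambda m \le r \qquad \text{and} \qquad \lambda d \le \delta .
\]
Then \eqref{eq:scaled} holds throughout $I$. Integrating it and using \eqref{eq:V} and \eqref{eq:choice}, we obtain
\[
\ul{\psi}(\lambda\norm{z(t)}) + \beta\lambda^2\norm{w}_{[s,t],2}^2 \le \ol{\psi}(\delta) + \alpha\delta^2 + \kappa h < \ul{\psi}(r) \qquad (t \in I).
\]
In particular $\lambda m < r$, so the maximality of $\lambda$ forces $\lambda = \delta/d$. The same inequality gives $\lambda\norm{w}_{I,2} \le (\ul{\psi}(r)/\beta)^{1/2}$. Dividing by $\lambda$ and letting $d$ decrease to its lower bound, we find
\begin{equation} \label{eq:short}
\norm{z}_{I,\infty} + \norm{w}_{I,2} \le c\,\big(\norm{z(s)} + \norm{v}_{I,2}\big),
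\qquad c := \frac{r + (\ul{\psi}(r)/\beta)^{1/2}}{\delta}.
\end{equation}

Finally, let $n := \lceil T/h \rceil$ and $d_k := \norm{z(kT/n)} + \norm{v}_{[0,T],2}$. By \eqref{eq:short}, $d_{k+1} \le (1+c)d_k$. Summing \eqref{eq:short} over the $n$ subintervals bounds the left-hand side of \eqref{eq:lip} by $c(d_0 + \dots + d_{n-1}) \le (1+c)^n d_0$.
\end{proof}

\begin{thm} \label{thm:main}
Under Conditions~\ref{cond:reg} and~\ref{cond:pass}, the system \eqref{eq:bd}, respectively \eqref{eq:unbd}, is well-posed and uniformly globally stable. Moreover, for all $T,\rho > 0$ there is a constant $C$ such that \eqref{eq:lip} holds for the generalized solutions and outputs of all data $(x_{0i},u_i)$ with $\norm{x_{0i}} + \norm{u_i}_{[0,T],2} < \rho$, $i=1,2$.
\end{thm}

\begin{proof}
For data in $\D_0$, there is a classical solution on every $[0,T]$ by Lemma~\ref{lm:classical}(ii), and it is unique by Lemma~\ref{lm:key}. So these data have unique global classical solutions, which satisfy \eqref{eq:ugs} by Lemma~\ref{lm:classical}(i). They also satisfy the asserted Lipschitz estimate, by Lemma~\ref{lm:key} with $\sigma(\rho)+\gamma(\rho)$ in place of $\rho$. Hence the approximating data allowed in the definition of generalized solutions are exactly the elements of $\D_0$.

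The set $\D_0$ is dense in $X \times L^2_{\mathrm{loc}}(\R^+_0,U)$. Indeed, it contains all $(x_0,u)$ with $x_0$ in the dense subspace $D(A(0)) = M(0)^{-1}D$ and $u \in C_c^2((0,\infty),U)$.

Let $(x_0,u)$ be arbitrary, and take a sequence in $\D_0$ converging to it. By the Lipschitz estimate, the corresponding solutions and outputs are Cauchy in $C([0,T],X)$ and $L^2([0,T],Y)$ for every $T$, and their limits do not depend on the sequence. Thus the generalized solution and output exist and are unique. Both \eqref{eq:ugs} and the Lipschitz estimate pass to the limit. The first gives uniform global stability, and the second gives continuous dependence on the data.
\end{proof}

Theorems~3.7 and~4.7 of \cite{Sc19} assume in addition that $\partial V$ is bounded on bounded sets and that $f(t,0) = 0$. Neither was used above. The second is in fact automatic, since by \eqref{eq:ugs} the classical solution with zero data vanishes.

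\section{Some applications} \label{sect:appl}

In \cite[Section~5]{Sc19}, Conditions~\ref{cond:reg} and~\ref{cond:pass} are verified for two classes of passive closed-loop systems. These are linear collocated systems with a strictly damping static controller, and port-Hamiltonian systems with a nonlinear dynamic boundary controller. Under the assumptions made there, Theorem~\ref{thm:main} recovers the well-posedness and uniform global stability of both classes. It adds that their outputs, on finite time intervals, are Lipschitz on bounded sets of initial states and inputs.

\end{document}
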